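# Higher conjugates of convex functions and the epi-distance topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma(X)$ be the proper lower semicontinuous convex functions on a real Banach space $X$, and let $f^{(k)}$ be the $k$th conjugate of $f$, defined on the $k$th dual $X^{(k)}$. Epi-distance convergence implies Mosco convergence of the conjugates of all orders. We ask how much of the epi-distance topology is needed for this. Fix $k\ge2$. Consider the metrizable topologies on $\Gamma(X)$ that make the conjugates of order at most $k$ Mosco continuous, and for which a specified class of value function operators acts continuously on functions and on their conjugates. We show that there is a weakest one. It is the epi-distance topology if $X^{(k)}$ is nonseparable, and is strictly weaker if $X^{(k)}$ is separable and infinite dimensional. We also show that in every nonreflexive Banach space, Mosco convergence of the conjugates of order less than $k$ fails to imply that of the $k$th, even for monotone sequences of squared norms.

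## 1. Introduction

Let $X$ be a real Banach space with successive duals $X^{(0)}=X,\ X^{(1)}=X^*,\ X^{(2)},\dots$. Write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$, and $\Gamma^*(X^*)$ for the weak\*-lower semicontinuous members of $\Gamma(X^*)$. The Young-Fenchel transform
$$f^*(y)=\sup_{x\in X}\ \langle x,y\rangle-f(x)$$
maps $\Gamma(X)$ onto $\Gamma^*(X^*)\subset\Gamma(X^*)$, so it can be applied repeatedly. This produces the *higher conjugates* $f^{(0)}=f$ and $f^{(k+1)}=(f^{(k)})^*\in\Gamma(X^{(k+1)})$.

Continuity of the first conjugate is well understood. For Mosco convergence it holds in reflexive spaces [19], fails in $\ell_1$ [2], and in fact fails in every nonreflexive space [5]. It can be restored by passing to the slice topology [3], which has its roots in work of Joly [17]. Beer [2] proved that the transform is always a homeomorphism for the metrizable epi-distance topology $\tau$ of Attouch and Wets [1]. See also [20], and [8] for recent work on epi-convergence.

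Beer's theorem can be iterated, so $\tau$-convergence implies Mosco convergence of every higher conjugate. For $0\le k\le\infty$, let $\mu_k$ be the weakest topology on $\Gamma(X)$ making $f\to f^{(j)}$ continuous into the Mosco topology for each finite $j\le k$. Then
$$\mu_0\subset\mu_1\subset\mu_2\subset\cdots\subset\mu_\infty\subset\tau .$$
The first two terms are the Mosco and slice topologies. The later ones do not seem to have been studied. Does the chain stop? And must a usable metric that controls the higher conjugates be as strong as the epi-distance?

This article answers both questions. In a nonreflexive space the chain never stops (Theorem 3.8), which extends the theorem of Beer and Borwein [5] from the first conjugate to all orders. For the second question we consider *stable* topologies, those for which the value function operators defined in §2 are continuous. For $2\le k<\infty$, the weakest metrizable stable topology containing $\mu_k$ is $\mu_k$ itself if $X^{(k)}$ is separable, and is $\tau$ otherwise (Theorem 3.6). Thus in $c_0$ the conjugate of order two already forces the epi-distance topology. In James's space, infinitely many metrizable stable topologies lie between the slice topology and $\tau$.

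## 2. Preliminaries

The closed unit ball of any space is denoted by $U$, and products with $\mathbf R$ carry the box norm. Each space is regarded as a subspace of its bidual. We write $f\vee g$ for the pointwise maximum and $I_C$ for the indicator function of $C$.

The epigraph of $f^{**}=f^{(2)}$ is the weak\* closure of $\operatorname{epi}f$. By separation,
$$d(z,\operatorname{epi}f^{**})=d(z,\operatorname{epi}f)\qquad(z\in X\times\mathbf R).\tag{1}$$
Biconjugation preserves order and Lipschitz constants. If $g$ is finite, convex and continuous, then
$$(f+g)^{**}=f^{**}+g^{**},\qquad (f\vee g)^{**}=f^{**}\vee g^{**}.\tag{2}$$
The first formula follows from Fenchel duality, and the second is proved in [13]. For a nonempty closed convex set $C$, the function $(I_C)^{(2r)}$ is the indicator of a set $C^{(2r)}$, obtained by taking weak\* closures in $r$ successive biduals.

We use the following facts from [2]. The topology $\tau$ is metrizable, and $f_n\to f$ in $\tau$ exactly when, for all $\rho,\varepsilon>0$, eventually
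$$\operatorname{epi}f\cap\rho U\subset\operatorname{epi}f_n+\varepsilon U\quad\text{and}\quad\operatorname{epi}f_n\cap\rho U\subset\operatorname{epi}f+\varepsilon U.$$
The Mosco topology is generated by the sets $\{f:\operatorname{epi}f\cap V\ne\varnothing\}$ with $V$ norm open, and $\{f:\operatorname{epi}f\cap K=\varnothing\}$ with $K$ weakly compact. It is contained in $\tau$, and its convergent sequences are the Mosco convergent ones.

**Lemma 2.1.** *Let $1\le k\le\infty$.*

(a) *The topology $\mu_k$ is generated by the sets $\{f:\operatorname{epi}f^{(j)}\cap V\neq\varnothing\}$, with $j\le k$ finite and $V\subset X^{(j)}\times\mathbf R$ norm open.*

(b) *If $X^{(j)}$ is separable for every finite $j\le k$, then $\mu_k$ is metrizable.*

(c) *If $X$ is infinite dimensional, then $\mu_\infty\ne\tau$.*

*Proof.* (a) Given $j\le k$, choose $j'=j\pm1$ with $0\le j'\le k$. Then $f^{(j)}$ is the supremum of the affine functions defined by the points of $\operatorname{epi}f^{(j')}$. Suppose a weakly compact set $K$ misses $\operatorname{epi}f^{(j)}$. By compactness, finitely many of these functions $\ell_i$ and some $\varepsilon>0$ satisfy $\max_i\ell_i(x)>\alpha+\varepsilon$ for all $(x,\alpha)\in K$. As $K$ is bounded, it misses $\operatorname{epi}g^{(j)}$ whenever $\operatorname{epi}g^{(j')}$ passes close enough to the corresponding points.

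(b) For $k=1$ the sets in (a) generate the slice topology, which is completely regular and Hausdorff [3], [4]. Hence $\mu_k$ is induced by the maps $f\to f^{(j)}$, $j<k$, into such spaces. It is therefore regular and Hausdorff, and by (a) it is second countable.

(c) One of $X$, $X^*$ contains a normalized weakly null sequence $\langle a_n\rangle$. Indeed, if $X$ does not, then it contains $\ell_1$ by Rosenthal's theorem [10], so $X^*$ contains $L_1$ [14] and hence $\ell_2$. As in [2, §2], consider the indicators of the segments $[0,a_n]$. They do not $\tau$-converge to $I_{\{0\}}$. Their conjugates of even order are indicators of the same segments. Their conjugates of odd order, and their preconjugates if $a_n\in X^*$, are the functions $0\vee\langle a_n,\cdot\rangle$, which tend pointwise to zero. Now use (a) and [2, Theorem 3.5]. □

By a *side* we mean one of the pairs $(E,F)=(X,X^*)$ and $(E,F)=(X^*,X)$. We write $\Gamma_E$ for $\Gamma(X)$ in the first case and for $\Gamma^*(X^*)$ in the second. On a side, closedness and lower semicontinuity refer to the weak topology of the pair. An *affine function* is one of the form $\langle\cdot,w\rangle-\gamma$ with $(w,\gamma)\in F\times\mathbf R$, and it is given the norm of $(w,\gamma)$. Every topology on $\Gamma(X)$ is transported to $\Gamma^*(X^*)$ by the Young-Fenchel transform. By [2, Theorem 3.5], this causes no ambiguity for $\tau$.

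A *marginal operator* on $\Gamma_E$ is a map of the form
$$Tf=h\vee Mf,\qquad Mf(y)=\inf_{x\in E}\ [\lambda f(x)+\kappa(x)+L(x,y)].$$
Here $h\in\Gamma_E$ and $\lambda>0$. The function $L:E\times E\to\mathbf R$ is convex, Lipschitz and lower semicontinuous. The function $\kappa\in\Gamma_E$ is bounded on bounded sets, and $\kappa(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Thus $Mf$ is the value function of a coercive convex program with parameter $y$. A topology on $\Gamma(X)$ is called *stable* if the marginal operators of both sides are continuous.

The infimum defining $Mf(y)$ is confined to a bounded set. Indeed, if $(x_0,\alpha_0)\in\operatorname{epi}f$ and $x$ attains the infimum to within $1$, then
$$\lambda f(x)+\kappa(x)\le\lambda\alpha_0+\kappa(x_0)+\operatorname{Lip}(L)\|x-x_0\|+1.\tag{3}$$
This bounds $(x,f(x))$ independently of $y$, in terms of $\|(x_0,\alpha_0)\|$ and the norm of one affine minorant of $f$. Consequently $Mf$ is finite, convex and Lipschitz. When $E=X^*$ it is also weak\*-lower semicontinuous, by weak\* compactness of balls. So $T$ does map $\Gamma_E$ into itself.

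For $\tau$, continuity results of the following kind are familiar; see [6].

**Lemma 2.2.** *The topologies $\tau$ and $\mu_k$, $2\le k\le\infty$, are stable.*

*Proof.* Let $f_n\to f$ in $\tau$. The epigraphs of the $f_n$ all meet one bounded set, and so do those of their conjugates. Hence the bound from (3) is uniform in $n$. Since $\kappa+L(\cdot,y)$ is Lipschitz on bounded sets, uniformly in $y$, we get $Mf_n\to Mf$ uniformly on $E$. It follows that $Tf_n\to Tf$ in $\tau$.

Say that a net $\langle f_i\rangle$ *reaches* $f$ if $d(z,\operatorname{epi}f_i)\to0$ for each $z\in\operatorname{epi}f$. Let $Z$ be any Banach space and $T$ a marginal operator on $\Gamma(Z)$. We claim:

(i) if $f_i$ reaches $f$, then $Tf_i$ reaches $Tf$;

(ii) if $f_i^*$ reaches $f^*$, then $(Tf_i)^*$ reaches $(Tf)^*$;

(iii) $(Tf)^{**}=\hat T(f^{**})$, where $\hat T$ is the marginal operator on $\Gamma(Z^{**})$ with data $h^{**},\lambda,\kappa^{**},L^{**}$.

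In (i), continuity of $\kappa$ and $L$ gives $\limsup Mf_i(y)\le Mf(y)$ for each $y$, which suffices.

For (ii), let $\ell\le Tf$ be affine. We find an affine $\varphi\le f$ with $\ell\le T\varphi$. If the convex set $D=\{h<\ell\}$ is empty, any affine minorant will do. Otherwise $Mf\ge\ell$ on $D$, so
$$q(x)=\kappa(x)+\inf_{y\in D}[L(x,y)-\ell(y)]$$
is a finite continuous convex function with $-q/\lambda\le f$. The sandwich theorem gives an affine $\varphi$ with $-q/\lambda\le\varphi\le f$. Then $M\varphi\ge\ell$ on $D$, while $h\ge\ell$ off $D$, as required. By hypothesis there are affine $\varphi_i\le f_i$ arbitrarily close to $\varphi$ for large $i$. By (3), $M\varphi_i$ is then uniformly close to $M\varphi$. So for each $\varepsilon>0$, eventually $Tf_i\ge\ell-\varepsilon$.

For (iii), put $\Phi(x,y)=\lambda f(x)+\kappa(x)+L(x,y)$. The function $\eta\to\inf_\xi\Phi^{**}(\xi,\eta)$ is weak\*-lower semicontinuous by (2) and (3). Its conjugate on $Z^*$ is $\Phi^*(0,\cdot)=(Mf)^*$, so it equals $(Mf)^{**}$. Now (2) gives (iii).

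By induction, $T$ preserves reaching for the conjugates of each order separately. Apply this with $Z=X$ and $Z=X^*$, and use Lemma 2.1(a). On the side $X^*$ this accounts for the orders $1,\dots,k$, and order $0$ follows from order $2$ by (1). □

Finally we state two theorems about the tree $2^{<\omega}$ of finite words in $0$ and $1$. Write $|s|$ for length, $t\preceq s$ if $t$ is an initial segment of $s$, and $s\wedge t$ for the longest common initial segment. A *branch* is an infinite word.

*Stegall's theorem* [21]. If $Z$ is a separable Banach space with nonseparable dual and $\varepsilon>0$, there are bounded families $z(t)\in Z$ and $z^*(\beta)\in Z^*$, indexed by the words and the branches, such that
$$|\langle z(t),z^*(\beta)\rangle-1_{t\preceq\beta}|<\varepsilon .$$

A *strong subtree* with finite or infinite level set $l_0<l_1<\cdots$ is formed as follows. It has one word of length $l_0$. For each of its words $s$ of nonfinal length $l_i$ and each digit $d$, it has exactly one word of length $l_{i+1}$ extending $sd$. An infinite strong subtree is canonically identified with $2^{<\omega}$.

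*Milliken's theorem* [18]. If the strong subtrees with a given finite number of levels are finitely colored, then there is an infinite strong subtree within which they all have the same color.

## 3. Results

The proof of our main theorem starts from one sequence that converges in a stable topology but not in $\tau$. Marginal operators turn it into many others, and a nonseparable dual then contradicts first countability. In Lemmas 3.1–3.4, $\sigma$ is a metrizable stable topology containing $\mu_1$, and arrows denote $\sigma$-convergence.

Call a side $E$ *defective* if there are a sequence $u_n\to u$ in $\Gamma_E$, a bounded sequence $(a_n,\alpha_n)\in\operatorname{epi}u$, a bounded sequence of affine functions $\varphi_n\le u_n$, and $\varepsilon>0$, such that
$$\varphi_n(a_n)\ge\alpha_n+\varepsilon\quad\text{for all }n.$$

**Lemma 3.1.** *If $\sigma$ does not contain $\tau$, then some side is defective.*

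*Proof.* Take $f_n\to f$ in $\Gamma(X)$ without $\tau$-convergence. After passing to a subsequence, there are $\varepsilon>0$ and a bounded sequence $(x_n,\alpha_n)$ at distance at least $\varepsilon$ from $\operatorname{epi}g_n$, where either

(i) $(x_n,\alpha_n)\in\operatorname{epi}f$ and $g_n=f_n$ for all $n$, or

(ii) $(x_n,\alpha_n)\in\operatorname{epi}f_n$ and $g_n=f$ for all $n$.

Separation gives $w_n\in X^*$ and $s_n\ge0$ with $\|w_n\|+s_n=1$ and
$$s_n(\alpha-\alpha_n)\ge\langle x-x_n,w_n\rangle+\varepsilon\qquad((x,\alpha)\in\operatorname{epi}g_n).$$
As $\sigma\supset\mu_1$, there is a bounded sequence of affine $\ell_n\le g_n$. Choose $t>0$ with $t|\ell_n(x_n)-\alpha_n|\le\varepsilon/2$ for all $n$, and set
$$\varphi_n(x)=\alpha_n+\frac{\langle x-x_n,w_n\rangle+\varepsilon+t(\ell_n(x)-\alpha_n)}{s_n+t}.$$
This sequence is bounded, $\varphi_n\le g_n$, and $\varphi_n(x_n)\ge\alpha_n+\varepsilon/(2+2t)$. In case (i), $X$ is defective. In case (ii), read $\varphi_n$ as a point of $\operatorname{epi}f^*$ and $(x_n,\alpha_n)$ as an affine minorant of $f_n^*$. The same inequality then shows that $X^*$ is defective. □

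From now on, $C$ denotes a nonempty bounded closed convex subset of a side $E$.

**Lemma 3.2.** *Let $u_n\to u$ in $\Gamma_E$, let $\langle\varphi_i\rangle$ and $\langle\ell_i\rangle$ be bounded families of affine functions with the same nonempty index set, and let $\lambda,\rho>0$. Suppose that for each $y\in C$ there is $x\in\rho U\cap\operatorname{dom}u$ with*
$$\ell_i(y)\le\lambda(\varphi_i(x)-u(x))\quad\text{for all }i.$$
*Then there are $q_n\in\Gamma_E$ such that $q_n\ge\ell_i$ whenever $u_n\ge\varphi_i$, and $h\vee q_n\to h$ for every $h\in\Gamma_E$ with $h\ge I_C$.*

*Proof.* Define $M$ using $\lambda$ and
$$\kappa(x)=d(x,\rho U)^2,\qquad L(x,y)=\sup_i[\ell_i(y)-\lambda\varphi_i(x)],$$
and put $q_n=Mu_n$. If $u_n\ge\varphi_i$, then $q_n\ge\ell_i$. The hypothesis gives $Mu\le I_C$. By stability, $h\vee q_n\to h\vee Mu=h$. □

Let $0<\theta<1$. Consider a sequence $\langle g_n\rangle$, each term of which is a supremum of affine functions drawn from one bounded set. We call it a *$\theta$-family on $C$* if, for some $b>0$, we have $g_n\le\theta b$ on $C$ for all $n$, and the sets $\{y\in C:g_n(y)>-b\}$ are pairwise disjoint.

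**Lemma 3.3.** *If $E$ is defective, then all sufficiently small $\theta$ have the following property. For every $C\subset E$ and every $\theta$-family $\langle g_n\rangle$ on $C$, there are $v_n\ge g_n$ in $\Gamma_E$ with $v_n\to I_C$.*

*Proof.* Use the notation of the definition of a defective side. Choose $A>\varepsilon$ with $\varphi_p(a_n)-u(a_n)\ge-A$ for all $n,p$, and let $\theta\le\varepsilon/A$. Pair each affine function $\ell$ used to form $g_p$ with $\varphi_p$, and put $\lambda=b/A$.

Given $y\in C$, let $n$ be the index with $g_n(y)>-b$, or $n=1$ if there is none. If $\ell$ belongs to $g_n$, then
$$\ell(y)\le\theta b\le\lambda\varepsilon\le\lambda(\varphi_n(a_n)-u(a_n)).$$
If $\ell$ belongs to $g_p$ with $p\ne n$, then
$$\ell(y)\le-b\le\lambda(\varphi_p(a_n)-u(a_n)).$$
So Lemma 3.2 applies with $x=a_n$. Take $v_n=I_C\vee q_n$. □

The diagonal step in the next proof is borrowed from Drewnowski's lemma on exhaustive set functions [12].

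**Lemma 3.4.** *Let $X$ be infinite dimensional. If one side is defective, so is the other.*

*Proof.* Let $E$ be defective and take $\theta$ as in Lemma 3.3. Choose a bounded biorthogonal sequence $(e_i,\psi_i)$ in $E\times F$, and let $C$ be the closed convex hull of the $e_i$. Put $\ell_i=\psi_i-1+\theta/4$. On $C$ we have $\psi_i\le1$, and $\psi_i+\psi_j\le1$ for $i\ne j$. Hence, for any disjoint nonempty sets $S_n$ of indices, the functions $\sup_{i\in S_n}\ell_i$ form a $\theta$-family with $b=1/4$.

Let $\langle W_m\rangle$ be a decreasing local base at $I_C$, and let $N_0=\mathbf N$. Given an infinite set $N_{m-1}$, split it into infinitely many infinite sets. By Lemma 3.3, for one of them, which we call $N_m$, there is $u_m\in W_m$ with $u_m\ge\ell_i$ for all $i\in N_m$. Choose $N=\{n_1<n_2<\cdots\}$ with $n_m\in N_m$. Apply Lemma 3.2 to $u_m\to I_C$, with $\varphi_i=\ell_i$, $\lambda=1$ and $x=y$. The resulting $q_m$ satisfy $q_m\ge\ell_i$ for all $i\in N$ with $i\ge n_m$.

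For $S\subset N$ put $h_S=I_C\vee\sup_{i\in S}\ell_i$. These functions are distinct, since $h_S(e_i)$ is $\theta/4$ for $i\in S$ and $0$ otherwise. We have $h_S\vee q_m\to h_S$, and $h_S\vee q_m$ depends only on $m$ and $S\cap[0,n_m)$. Thus $H=\{h_S:S\subset N\}$ lies in the closure of a countable set. Being metrizable, $H$ has a countable base.

Suppose that $\{h_{S'}:S'\supset S\}$ were a neighborhood of $h_S$ in $H$ for every $S$. Choosing a basic neighborhood of $h_S$ inside it would map the subsets of $N$ injectively into the base, which is impossible. Hence there are $S$, $S_m$ and $i_m\in S\setminus S_m$ with $h_{S_m}\to h_S$.

Pass to the conjugates on $F$. The point $(\psi_{i_m},1-\theta/4)$ lies in the epigraph of the conjugate of $h_S$. The function $\langle e_{i_m},\cdot\rangle$ minorizes the conjugate of $h_{S_m}$ and takes the value $1$ at $\psi_{i_m}$. So $F$ is defective. □

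The remaining lemma concerns only the geometry of $X$. It brings the nonseparability of a high dual down to $X$ or $X^*$. Multiply indexed arrays of a related kind were used by Davis, Johnson and Lindenstrauss [9] to measure nonreflexivity.

**Lemma 3.5.** *Let $2\le k<\infty$, let $X^{(k)}$ be nonseparable, and let $0<\theta<1$. There are a side $E$, an integer $r\ge0$ with $E^{(2r)}$ among $X^{(0)},\dots,X^{(k)}$, a set $C\subset E$, an uncountable family $\langle\xi_\beta\rangle$ in $C^{(2r)}$, and $R,\delta>0$ with the following property. Every infinite set of indices contains a sequence $\langle\beta_n\rangle$ for which some $\theta$-family $\langle g_n\rangle$ on $C$, consisting of $R$-Lipschitz functions, satisfies*
$$g_n^{(2r)}(\xi_{\beta_n})\ge\delta\quad\text{for all }n.$$

*Proof.* Suppose first that every separable closed subspace of $X$ has separable $k$th dual. Then $X$ is nonseparable, and since $k\ge2$, each separable subspace embeds in a separable dual. So $X$ has the Radon-Nikodým property, and $U$ is the closed convex hull of its strongly exposed points [11].

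There are therefore uncountably many strongly exposed points $\xi_\beta$ at mutual distances at least some $d>0$. Let $\psi_\beta$ be norm one functionals strongly exposing them. Passing to an uncountable subfamily, we find $b>0$ such that all the slices $\{y\in U:\psi_\beta(y)>1-2b\}$ have diameter less than $d/2$. These slices are disjoint. Take $E=X$, $r=0$, $C=U$, $R=1$, $\delta=\theta b$ and $g_n=\psi_{\beta_n}-1+\theta b$, for any distinct $\beta_n$.

In the remaining case there are a closed subspace $Y$ and $1\le m\le k$ such that $Y^{(m-1)}$ is separable and $Y^{(m)}$ is not. Choose $E$ and $r$ with $E^{(2r)}=X^{(m)}$. Put $\eta=\theta/24$ and $\varepsilon=\eta/3$.

We shall construct $C$, a constant $c\ge1/2$, points $\xi_\beta\in C^{(2r)}$ for an uncountable set of branches, and functions $p_t$ for arbitrarily long initial segments $t$ of each of these branches. The $p_t$ will be support functions of subsets of one bounded set in $F$, and will satisfy
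$$\begin{gathered}p_t\le c+\eta\ \text{ on }C,\qquad p_t+p_{t'}\le c+2\eta\ \text{ on }C\ \text{ for incomparable }t,t',\\ p_t^{(2r)}(\xi_\beta)\ge c-\eta\ \text{ for }t\preceq\beta.\end{gathered}\tag{4}$$
This suffices. An infinite set of branches contains a sequence $\langle\beta_n\rangle$ with pairwise incomparable initial segments $t_n$, which we may lengthen so that $p_{t_n}$ is defined. Put $g_n=p_{t_n}-c+2\eta$. On $C$ we have $g_n\le\theta/8$, and $g_n+g_{n'}\le-c+6\eta\le-1/4$ for $n\ne n'$. The lemma follows with $b=1/8$ and $\delta=\eta$.

Apply Stegall's theorem to $Y^{(m-1)}$, obtaining $z_1(t)\in Y^{(m-1)}$ and $z_0(\beta)\in Y^{(m)}$. If $m=1$, let $\xi_\beta\in X^*$ be norm preserving extensions of the $z_0(\beta)$, and let $C$ be their weak\*-closed convex hull. Then (4) holds with $p_t=\langle z_1(t),\cdot\rangle$ and $c=1$. Assume from now on that $m\ge2$.

*Descent to $X$ and $X^*$.* By Helly's lemma, an element of a bidual $Z^{**}$ agrees on any given finite subset of $Z^*$ with an element of $Z$ of at most twice its norm. Choose successively

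- $z_2(s)\in Y^{(m-2)}$, agreeing with $z_0(s000\ldots)$ on all $z_1(t)$ with $|t|\le|s|$;
- $z_3(t,n_3)\in Y^{(m-3)}$, agreeing with $z_1(t)$ on all $z_2(s)$ with $|s|\le n_3$;
- $z_4(s,n_4)\in Y^{(m-4)}$, agreeing with $z_2(s)$ on all $z_3(t,n_3)$ with $|t|,n_3\le n_4$;

and so on, stopping at $z_m$. The last two arrays lie in $Y^*$ and $Y$. Extend the functionals to $X$, preserving norms. We obtain bounded arrays
$$x=x(s,n_4,n_6,\dots)\in E,\qquad y=y(t,n_3,n_5,\dots)\in F,$$
the first of which has $r$ arguments, such that
$$|\langle x,y\rangle-1_{t\preceq s}|<\varepsilon\quad\text{whenever }|t|\le|s|\le n_3\le\cdots\le n_m.\tag{5}$$

*Homogenization.* To a configuration $(t,s,n_3,\dots,n_m)$ associate the set
$$\Lambda=\{|s\wedge t|,|t|,|s|,n_3,\dots,n_m\}.$$
Number the positions in a word from $0$. The *type* of the configuration is obtained by deleting from $t$ and $s$ the digits in positions outside $\Lambda$, and replacing each $n_i$ by its rank in $\Lambda$. There are finitely many types. Each configuration lies in a strong subtree with level set $\Lambda$, where it occupies the position described by its type.

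For each type, color the strong subtrees of the appropriate height by the interval $[i\varepsilon,(i+1)\varepsilon)$ containing the value of $\langle x,y\rangle$ at that position. Apply Milliken's theorem once for each type. Identify the resulting subtree with $2^{<\omega}$ and its level set with $\omega$. Then (5) still holds, and the values of $\langle x,y\rangle$ at configurations of the same type differ by less than $\varepsilon$.

Let $D$ be the set of finite concatenations of the blocks $001$ and $011$. For nonempty $t\in D$, let $t^-$ be $t$ with its last digit changed to $0$, and put
$$y'(t,n_3,\dots)=y(t,n_3,\dots)-y(t^-,n_3,\dots).$$
We now restrict the arguments. We require that $s,t\in D$, that $|s|<n_4<n_6<\cdots$ be multiples of $6$, and that $|t|<n_3<n_5<\cdots$ be congruent to $3$ modulo $6$.

If $t\not\preceq s$, then $s\wedge t=s\wedge t^-$ and the position $|t|-1$ is not in $\Lambda$. Replacing $t$ by $t^-$ therefore leaves the type unchanged, so
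$$|\langle x,y'\rangle|<\varepsilon\qquad(t\not\preceq s).\tag{6}$$

If $t\preceq s$, the types of both configurations, with $t$ and with $t^-$, depend only on the relative order of the distinct numbers $|t|,|s|,n_3,\dots,n_m$. This is because all digits in positions divisible by $3$ are $0$. So values of $\langle x,y'\rangle$ belonging to the same order differ by less than $2\varepsilon$. Let $c$ be the supremum of all the values with $t\preceq s$. By (5), $c\ge1-2\varepsilon\ge1/2$. Moreover, there is one order $o$ such that
$$\langle x,y'\rangle\ge c-3\varepsilon\quad\text{whenever }t\preceq s\text{ and the indices are in the order }o.\tag{7}$$

*Verification of (4).* Let $C$ be the closed convex hull of the restricted array $x$, and let
$$p_t=\sup_{n_3,n_5,\dots}\langle\cdot,y'(t,n_3,n_5,\dots)\rangle .$$
By (6) and the choice of $c$, the first line of (4) holds at the points of the array. By convexity and lower semicontinuity it holds on $C$.

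Fix a free ultrafilter on the multiples of $6$. For each infinite concatenation $\beta$ of the two blocks, define
$$\xi_\beta=\lim_{n_2}\lim_{n_4}\cdots\lim_{n_{2r}}x(\beta|n_2,n_4,\dots,n_{2r}).$$
These are weak\* limits along the ultrafilter, the innermost taken in $E^{(2)}$, the next in $E^{(4)}$, and so on. Thus $\xi_\beta\in C^{(2r)}$.

Fix $t\preceq\beta$ and put $s=\beta|n_2$. In the order $o$ the smallest index is $|t|$. Eliminate the others from (7) one at a time, largest first. At each stage we have a bounded array of points in some $E^{(2j)}$ and a bounded array of functionals on that space, each majorized by $p_t^{(2j)}$. Their pairing is at least $c-3\varepsilon$ when the remaining indices are in the order $o$.

To eliminate an index of the functionals, take a weak\* cluster point in $E^{(2j+1)}$. To eliminate an index of the points, take the ultrafilter limit in $E^{(2j+2)}$. The functionals act on this larger space, where they are majorized by $p_t^{(2j+2)}$. Both operations preserve the inequality. We end with a functional majorized by $p_t^{(2r)}$ whose value at $\xi_\beta$ is at least $c-3\varepsilon=c-\eta$. This proves (4). □

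**Theorem 3.6.** *Let $X$ be a Banach space and let $2\le k\le\infty$. Among the metrizable stable topologies on $\Gamma(X)$ that contain $\mu_k$ there is a weakest one. It is $\mu_k$ if $X^{(j)}$ is separable for every finite $j\le k$. Otherwise it is the epi-distance topology $\tau$.*

*Proof.* The separable case follows from Lemmas 2.1 and 2.2. In the other case, $\tau$ is metrizable, stable and contains $\mu_k$. Let $\sigma$ be another such topology, and suppose that it does not contain $\tau$. Replacing an infinite $k$ by a large integer, we may assume that $k$ is finite and $X^{(k)}$ is nonseparable.

By Lemmas 3.1 and 3.4, both sides are defective. Choose $\theta$ satisfying Lemma 3.3 on both sides, and apply Lemma 3.5. Since $\sigma\supset\mu_k$, each set
$$V_\beta=\{f\in\Gamma_E: d((\xi_\beta,0),\operatorname{epi}f^{(2r)})<\delta/(R+1)\}$$
is a $\sigma$-neighborhood of $I_C$. By first countability, some neighborhood $W$ of $I_C$ is contained in $V_\beta$ for infinitely many $\beta$. Choose $\langle\beta_n\rangle$ among these indices, together with the corresponding $\theta$-family $\langle g_n\rangle$.

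Lemma 3.3 gives $v_n\ge g_n$ with $v_n\in W\subset V_{\beta_n}$ for large $n$. For such an $n$, there is $(\zeta,\alpha)\in\operatorname{epi}v_n^{(2r)}$ with both $\|\zeta-\xi_{\beta_n}\|$ and $|\alpha|$ less than $\delta/(R+1)$. But then
$$\alpha\ge g_n^{(2r)}(\zeta)\ge\delta-R\|\zeta-\xi_{\beta_n}\|>\delta/(R+1),$$
a contradiction. □

Together with Lemmas 2.1 and 2.2, this shows that for $2\le k<\infty$ the topology $\mu_k$ is metrizable if and only if $X^{(k)}$ is separable.

We turn to the strictness of the chain. An equivalent norm on a space induces norms on all its duals, which we denote by the same symbol. The construction uses the limits of one weakly Cauchy sequence in successive biduals, a device familiar from the study of transfinite duals [7].

**Lemma 3.7.** *Let $r\ge1$ and $Z_j=\ell_\infty^{(2j)}$. There are equivalent dual norms $p_1\ge p_2\ge\cdots\ge p$ on $\ell_\infty=\ell_1^*$ such that $p_N\to p$ pointwise on $Z_j$ for $j<r$, but $\lim_Np_N(\Xi)>p(\Xi)$ for some $\Xi\in Z_r$. The point $\Xi$ is a linear combination of the vectors $s_n=1_{[n,\infty)}$, $n\ge0$, and their weak\* limits in $Z_1,\dots,Z_r$.*

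*Proof.* Coordinates are numbered from $0$. The sequence $\langle s_n\rangle$ is weakly Cauchy and not weakly convergent. Let $\xi_j$ be its weak\* limit in $Z_j$. Then $\xi_0=0$, and $\xi_j\notin Z_{j-1}$ for $j\ge1$. Let $L_j\subset Z_j$ be the ordered set
$$s_1<s_2<\cdots<\xi_j<\xi_{j-1}<\cdots<\xi_0 .$$
It is weak\* compact, and its weak\* topology is the order topology. Put $w=s_0-s_1$ and
$$K_j=\Big\{w+\sum_{i=0}^r(-1)^ia_i:\ a_0\le a_1\le\cdots\le a_r\text{ in }L_j\Big\}.$$
Let $K_{j,N}$ be the subset given by the tuples in which $a_0\le s_N$, or $a_i=a_{i+1}$ for some $i$. All these sets are countable and weak\* compact. Replacing each occurrence of $\xi_j$ by $s_n$ with $n$ large shows that $K_{j-1}$ is weak\* dense in $K_j$, and that $K_{j-1,N}$ is weak\* dense in $K_{j,N}$.

If $j<r$, a tuple of length $r+1$ drawn from $\xi_0,\dots,\xi_j$ has a repetition. Hence
$$K_j=\bigcup_NK_{j,N}\qquad(j<r).\tag{8}$$

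Put $\Xi=w+\sum_{i=0}^r(-1)^i\xi_{r-i}\in K_r$ and $c=-(-1)^r$. On $\ell_\infty$ define $\Psi(z)=\gamma z(0)+c\operatorname{LIM}z$, where $\operatorname{LIM}$ is a Banach limit and $\gamma+c\sum_{i=0}^r(-1)^i=r+1$. Since $\xi_j\notin Z_{j-1}$, we can extend $\Psi$ to a bounded functional on $Z_r$ with
$$\Psi(\xi_{r-i})=c+(-1)^i\qquad(0\le i\le r).$$
For $i=r$ this holds by the choice of $c$. On $L_r$ the function $\chi=\Psi-c$ has modulus at most $1$ and vanishes at each $s_n$, and
$$\Psi\Big(w+\sum(-1)^ia_i\Big)=r+1+\sum(-1)^i\chi(a_i).$$
Therefore $\Psi(\Xi)=2r+2$, whereas $|\Psi|\le2r+1$ on every $K_{r,N}$.

Take $\varepsilon>0$ with $\varepsilon\|\Psi\|\le1$. Let $B_j$ and $B_{j,N}$ be the norm closed absolutely convex hulls in $Z_j$ of $K_j\cup\varepsilon U$ and $K_{j,N}\cup\varepsilon U$. The norm closed convex hull of a countable weak\* compact set is weak\* compact, because every probability measure on the set is atomic. Hence $B_j$ and $B_{j,N}$ are weak\* compact. For $j\ge1$ they are thus the weak\* closures of $B_{j-1}$ and $B_{j-1,N}$.

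It follows that the gauges $p$ and $p_N$ of $B_0$ and $B_{0,N}$ are equivalent dual norms, with unit balls $B_j$ and $B_{j,N}$ in $Z_j$. They satisfy $p\le p_{N+1}\le p_N\le\|\cdot\|/\varepsilon$. For $j<r$, (8) shows that $\bigcup_NB_{j,N}$ is norm dense in $B_j$, so $p_N\to p$ on $Z_j$. Finally, $p(\Xi)\le1$ and $p_N(\Xi)\ge(2r+2)/(2r+1)$. □

**Theorem 3.8.** *Let $X$ be a nonreflexive Banach space and let $2\le k<\infty$. There are a monotone sequence of uniformly equivalent norms $|\cdot|_N$ on $X$ and an equivalent norm $|\cdot|$ such that $|\cdot|_N\to|\cdot|$ pointwise on $X^{(j)}$ for each $j<k$, but not on $X^{(k)}$. For $f_N=\frac12|\cdot|_N^2$ and $f=\frac12|\cdot|^2$, the sequence $\langle f_N^{(j)}\rangle$ Mosco converges to $f^{(j)}$ for each $j<k$, but not for $j=k$. In particular, $\mu_{k-1}\ne\mu_k$.*

*Proof.* Choose the side $E$ and $r\ge1$ with $E^{(2r)}=X^{(k)}$. By James's theorem [16], there are bounded sequences $a_n\in X$ and $\psi_n\in X^*$, $n\ge0$, with $\psi_i(a_n)=1$ for $i\le n$ and $\psi_i(a_n)=0$ for $i>n$. If $E=X^*$, put $x_n=\psi_n$ and $y_i=a_i$. If $E=X$, put $x_n=a_n$ and $y_i=\psi_0-\psi_{i+1}$.

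In both cases $Sx=(\langle x,y_i\rangle)_{i\ge0}$ defines an operator $S:E\to\ell_\infty$ with $Sx_n=s_n$. It is weak\* continuous when $E=X^*$. Taking weak\* cluster points of $\langle x_n\rangle$ in $E^{(2)},\dots,E^{(2r)}$ shows that the point $\Xi$ of Lemma 3.7 lies in the range of the iterated adjoint $S^{(2r)}$.

Define uniformly equivalent norms on $E$ by
$$|x|_N=\|x\|+p_N(Sx),\qquad|x|=\|x\|+p(Sx).$$
When $E=X^*$ they are dual norms, so in either case they come from norms on $X$. The map $x\to(x,Sx)$ is an isometric embedding into an $\ell_1$-sum, and so are its adjoints of even order. Hence the same formulas hold on $E^{(2j)}$, with $S^{(2j)}$ in place of $S$. By Lemma 3.7, the norms $|\cdot|_N$ decrease to $|\cdot|$ on $E^{(2j)}$ for $j<r$, while $\lim_N|\zeta|_N>|\zeta|$ for some $\zeta\in E^{(2r)}$.

Each remaining $X^{(j)}$ with $j<k$ is the dual or the predual of a space on which decreasing convergence has just been proved. Its norms are suprema of quotients $|\langle\cdot,z\rangle|/|z|_N$, and so they increase to $|\cdot|$.

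Now $f_N^{(j)}=\frac12|\cdot|_N^2$ on $X^{(j)}$, so Lemma 2.1(a) gives $f_N\to f$ in $\mu_{k-1}$. The functions $f_N^{(k)}$ are equi-Lipschitz on bounded sets, and $\lim f_N^{(k)}(\zeta)>f^{(k)}(\zeta)$. Thus $(\zeta,f^{(k)}(\zeta))$ stays at a positive distance from their epigraphs, and Mosco convergence fails at order $k$. □

We close with examples. All duals of James's quasi-reflexive space are separable. On that space, $\mu_2\subsetneq\mu_3\subsetneq\cdots\subsetneq\mu_\infty$ are metrizable stable topologies lying strictly between the slice topology and $\tau$. James [15] also constructed, for each $m\ge2$, a space whose first nonseparable dual is the $m$th. There the weakest topology of Theorem 3.6 is $\mu_k$ for $2\le k<m$, and it jumps to $\tau$ at $k=m$.

Stability cannot be omitted from Theorem 3.6. Let $X=\ell_2(J)$ with $J$ uncountable, so that every $\mu_k$ is the Mosco topology. Let $\sigma$ be the topology of uniform convergence of the Euclidean distance functionals of epigraphs on the bounded subsets of $\ell_1(J)\times\mathbf R$. It is metrizable. Its convergent sequences have pointwise convergent distance functionals, and hence Mosco converge [22]. Thus $\sigma\supset\mu_\infty$. However, if $e_1,e_2,\dots$ are distinct unit coordinate vectors and $a_n=n^{-1/2}(e_1+\cdots+e_n)$, then the indicators of $[0,a_n]$ converge to $I_{\{0\}}$ in $\sigma$ and not in $\tau$.
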